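\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assup}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\title[Monotone rescaling of mixed variational inequalities]{Monotone Rescaling of Pseudomonotone Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\keywords{Mixed variational inequalities; pseudomonotone operator; monotone operator; Fenchel's convexification problem; forward-backward-forward dynamical system.\\
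{\rm 2020} {\it Mathematics Subject Classification}: 47H05; 47J20; 26B25; 90C33}

\begin{abstract}
Forward-backward-forward dynamical systems are exponentially stable for $h$-strongly pseudomonotone operators, but the usual examples of such operators become monotone after multiplication by a positive function. We determine when such a multiplier exists. This is the operator form of Fenchel's convexification problem. For a Lipschitz $h$-strongly pseudomonotone operator in a Hilbert space, a multiplier exists near every point other than the solution. On a compact set avoiding the solution, a continuous multiplier exists if and only if a product inequality holds along all finite cycles. For variational inequalities on a convex body or on $\R^n$, this inequality is equivalent to the existence of a monotone operator with the same solution on every closed convex subset, and to the absence of spurious equilibria in networks of coupled copies of the problem. Affine pseudomonotone operators always satisfy the inequality. In general it fails, and cycles of bounded length cannot detect the failure. In dimension at least three, the positive multiples of monotone operators are nowhere dense among the continuous pseudomonotone operators.
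\end{abstract}

\maketitle

\section{Introduction}

Let $\CC$ be a nonempty closed convex subset of a real Hilbert space $\HH$, let $\T:\CC\to\HH$, and let $h:\CC\to\R$ be convex. Put
\begin{equation}\label{F}
F(u,v):=\ip{\T u}{v-u}+h(v)-h(u),\qquad u,v\in\CC.
\end{equation}
The mixed variational inequality (MVI) asks for $\bar x\in\CC$ with
\begin{equation}\label{MVI}
F(\bar x,v)\ge0\qquad\forall v\in\CC.
\end{equation}
The case $h=0$ is the classical variational inequality. Nwakpa, Izuchukwu and Okeke \cite{NIO} approach \eqref{MVI} through the forward-backward-forward system
\begin{equation}\label{FBF}
\begin{cases}
y(t)=\operatorname{prox}_{\lambda h}\big(x(t)-\lambda\T x(t)\big),\\
\dot x(t)+x(t)=y(t)+\lambda\big[\T x(t)-\T y(t)\big],
\end{cases}
\end{equation}
where $\T$ is Lipschitz on $\HH$ and $h=+\infty$ outside $\CC$. They prove global exponential stability when $\T$ is $h$-strongly pseudomonotone. Earlier, Banert and Bo\c{t} \cite{BB} treated monotone operators, and Bo\c{t}, Csetnek and Vuong \cite{BCV} treated variational inequalities that are pseudomonotone in the sense of Karamardian \cite{Kar}.

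The purpose of these hypotheses is to go beyond monotone problems. However, both nonmonotone examples in \cite{NIO} admit a positive function $\varphi$ with
\begin{equation}\label{mult}
\varphi(u)F(u,v)+\varphi(v)F(v,u)\le0
\end{equation}
for all $u,v\in\CC$; see Example \ref{ex1}. One of these operators is also a test problem in \cite{BCV,ZL}. When $h=0$, \eqref{mult} says that $\varphi\T$ is monotone, and $\varphi\T$ has the same solutions as $\T$ on every convex set. So we ask: \emph{when is a pseudomonotone problem a rescaled monotone problem?}

For functions, the corresponding question goes back to de Finetti \cite{dF} and Fenchel \cite{Fen}: when does a quasiconvex function become convex after an increasing change of its values? Kannai \cite{Kan77} gave criteria, and Debreu \cite{Deb} found an extremal choice. Exact convexification can fail, but the convexifiable preferences are dense among the convex ones \cite{Kan74,MC}. For smooth functions whose level sets are positively curved, an exponential transformation works on compact convex sets without critical points \cite{ADSZ}.

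Less is known for operators without a potential. Equivalence up to positive factors was studied by Hadjisavvas \cite{Had}. Bianchi, Hadjisavvas and Schaible \cite{BHS} proved that if $\T$ and $-\T$ are both pseudomonotone on $\R^n$, then $\T$ is a positive multiple of an affine map with skew linear part. The closest work we know is that of John \cite{John} in consumer theory, which characterizes the \emph{finite} data sets that can be rescaled to monotone ones. Multiplying the inequalities \eqref{mult} around a cycle gives a necessary condition in the spirit of Rockafellar \cite{Roc} and Afriat \cite{Afr}. On infinite sets such a condition is not automatically sufficient, because only some pairs of points impose a constraint. This difficulty is explained in \cite{ASW} for transport costs with infinite values.

Our contributions are the following.
\begin{itemize}
\item Under Lipschitz continuity and $h$-strong pseudomonotonicity, a function $\varphi$ satisfying \eqref{mult} exists near every point other than the solution (Theorem \ref{local}). On a compact set avoiding the solution, a continuous one exists exactly when the cycle condition holds (Theorem \ref{compact}).
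\item For variational inequalities in $\R^n$, the criterion is global. It also decides whether networks of coupled copies of the problem can give \eqref{FBF} spurious equilibria (Theorem \ref{global}).
\item For continuous pseudomonotone operators on a convex body, the cycle condition describes the closure of the set of rescaled monotone operators (Theorem \ref{closure}). Every affine pseudomonotone operator satisfies it (Theorem \ref{affine}).
\item The condition can fail for every Lipschitz convex $h$ (Theorem \ref{counter}), and it cannot be restricted to cycles of bounded length (Theorem \ref{long}). In dimension at least three, the rescaled monotone operators are \emph{nowhere dense} among the pseudomonotone ones (Theorem \ref{nowhere}), in contrast with the density theorem for functions.
\end{itemize}

Section \ref{pre} contains definitions and auxiliary facts. The theorems are proved in Section \ref{main}. Section \ref{examples} works out examples, and Section \ref{conclusion} lists what remains open.

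\section{Preliminaries}\label{pre}

Throughout, $\T$ and $h$ are continuous on $\CC$. A \emph{convex body} is a compact convex subset of $\R^n$ with nonempty interior. We write $\Delta(u,v):=\ip{\T u-\T v}{u-v}$, so that
\begin{equation}\label{sum}
F(u,v)+F(v,u)=-\Delta(u,v).
\end{equation}

\begin{definition}[see \cite{NIO}]
The operator $\T$ is \emph{$h$-pseudomonotone} on $\CC$ if $F(u,v)\ge0$ implies $F(v,u)\le0$. It is \emph{$h$-strongly pseudomonotone} with modulus $\mu>0$ if $F(u,v)\ge0$ implies $F(v,u)\le-\mu\|u-v\|^2$. The prefix is dropped when $h=0$.
\end{definition}

\begin{definition}
A \emph{multiplier} on $E\subset\CC$ is a function $\varphi:E\to(0,\infty)$ that satisfies \eqref{mult} for all $u,v\in E$.
\end{definition}

\begin{remark}
If $u^*\in\partial h(u)$, then $\ip{\T u+u^*}{v-u}\le F(u,v)$. Hence a multiplier makes $\varphi\cdot(\T+\partial h)$ monotone on $E$.
\end{remark}

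\begin{definition}
Let $\T$ be $h$-pseudomonotone. A pair $(u,v)$ is an \emph{ascent} if $F(u,v)>0$. In that case $F(v,u)<0$, and the \emph{gain} of the ascent is
\[
g(u,v):=\frac{F(u,v)}{|F(v,u)|}=\Big(1+\frac{\Delta(u,v)}{F(u,v)}\Big)^{-1}.
\]
A \emph{chain} is a sequence $\Gamma=(x_0,\dots,x_m)$ whose consecutive pairs are ascents. Its \emph{gain}, \emph{height} and \emph{length} are
\[
g(\Gamma):=\prod_{i<m}g(x_i,x_{i+1}),\qquad \tau(\Gamma):=\sum_{i<m}F(x_i,x_{i+1}),\qquad \ell(\Gamma):=\sum_{i<m}\|x_{i+1}-x_i\|.
\]
We allow the trivial chain, for which $m=0$ and the gain is $1$. A \emph{cycle} is a nontrivial chain with $x_m=x_0$. The \emph{cycle condition} holds on $E$ if every cycle with vertices in $E$ has gain at most $1$, that is,
\begin{equation}\label{cyc}
\prod_{i<m}F(x_i,x_{i+1})\le\prod_{i<m}|F(x_{i+1},x_i)|.
\end{equation}
\end{definition}

The ascents form a relatively open subset of $\CC\times\CC$ on which $g$ is continuous. In particular, the cycle condition passes from a dense subset of $\CC$ to $\CC$.

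For $\psi:E\to(0,\infty)$, call $\psi(x_0)g(\Gamma)$ the \emph{value} of the chain $\Gamma$, and set
\begin{equation}\label{env}
\varphi_\psi(v):=\sup\{\psi(x_0)g(\Gamma):\ \Gamma=(x_0,\dots,x_m)\text{ is a chain in }E,\ x_m=v\}.
\end{equation}
This is the construction of \cite{Roc,Afr} in multiplicative form. Compare part (iii) of the next lemma with \cite{John}.

\begin{lemma}\label{basic}
Let $\T$ be $h$-pseudomonotone and let $E\subset\CC$.
\begin{enumerate}
\item[(i)] A positive function $\varphi$ is a multiplier on $E$ if and only if $\varphi(v)\ge g(u,v)\varphi(u)$ for all ascents in $E$. If a multiplier exists, the cycle condition holds on $E$.
\item[(ii)] If $\varphi_\psi$ is finite, it is the least multiplier on $E$ that is at least $\psi$.
\item[(iii)] If $E$ is finite and the cycle condition holds on $E$, there is a multiplier on $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
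Inequality \eqref{mult} is automatic unless $(u,v)$ or $(v,u)$ is an ascent, and for an ascent it is the inequality in (i). Multiplying along chains gives the rest of (i) and the minimality in (ii). Appending an ascent to a chain shows that $\varphi_\psi$ is a multiplier. In (iii), deleting a cycle from a chain does not decrease the gain, so \eqref{env} is a maximum over finitely many chains.
\end{proof}

The next lemma is a standard type of first-order criterion; see \cite{CF}.

\begin{lemma}\label{first}
\begin{enumerate}
\item[(i)] Let $a,c>0$. If $f\in C^1[0,d]$, $f(0)\ge0$, and $f'\ge a$ wherever $|f|\le c$, then $f(d)\ge\min\{ad,c\}$.
\item[(ii)] Let $G$ be $C^1$ near a convex body $\CC$, and suppose that for all $x\in\CC$,
\begin{equation}\label{P}
w\ne0,\quad\ip{Gx}{w}=0\quad\Longrightarrow\quad\ip{G'(x)w}{w}>0.
\end{equation}
Then $G$ is strongly pseudomonotone on $\CC$.
\end{enumerate}
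\end{lemma}
\begin{proof}
In (i), $f$ grows at rate at least $a$ while it lies in $[0,c]$, and it cannot cross the level $c$ downwards. In (ii), compactness gives $a,c>0$ such that $\ip{G'(x)w}{w}\ge a$ whenever $\|w\|=1$ and $|\ip{Gx}{w}|\le c$. Apply (i) to $f(s)=\ip{G(u+sw)}{w}$. This gives the modulus $\min\{a,c/\operatorname{diam}\CC\}$.
\end{proof}

\begin{lemma}[{\cite[Chapters 20, 21 and 23]{BC}}]\label{yosida}
Every nonempty monotone subset of $\R^n\times\R^n$ lies in the graph of a maximally monotone operator $\mathcal B$. The set $\overline{\operatorname{dom}}\,\mathcal B$ is convex. The resolvents $R_\lambda=(I+\lambda\mathcal B)^{-1}$ are nonexpansive and converge to the identity on this set as $\lambda\downarrow0$. The map $A=(I-R_\lambda)/\lambda$ is monotone and Lipschitz, and $Ax\in\mathcal B(R_\lambda x)$ for all $x$.
\end{lemma}

\section{Main Results}\label{main}

\subsection{Existence of multipliers}

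In this subsection we work under the hypotheses of the exponential stability theorem of \cite{NIO}, with $h$ continuous on $\CC$.

\begin{assup}\label{ass}\leavevmode
\begin{enumerate}
\item[(A$_1$)] $h$ is convex and continuous on $\CC$, and $\T$ is $\beta$-Lipschitz on $\CC$;
\item[(A$_2$)] $\T$ is $h$-strongly pseudomonotone on $\CC$ with modulus $\mu>0$;
\item[(A$_3$)] problem \eqref{MVI} has a solution $\bar x$.
\end{enumerate}
\end{assup}

By (A$_2$) and (A$_3$),
\begin{equation}\label{minty}
F(u,\bar x)\le-\mu\|u-\bar x\|^2\qquad\forall u\in\CC.
\end{equation}
Thus $\bar x$ is the only solution, and no ascent ends at $\bar x$.

The first lemma says that a chain of small height gains little, and that it loses if it is long compared with its height.

\begin{lemma}\label{key}
Suppose that Assumptions \ref{ass} hold.
\begin{enumerate}
\item[(i)] Every ascent has gain at most $\kappa:=1+\beta/\mu$.
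\item[(ii)] A chain from $u$ to $v$ with height $\tau$ and length $\ell$ satisfies $F(u,v)\ge\tau-\beta\ell^2$.
\item[(iii)] Let $E\subset\CC$ be bounded and at positive distance from $\bar x$. There is $\Lambda>0$ such that every chain $\Gamma$ in $E$ with height $0<\tau\le1/(2\Lambda)$ and length $\ell$ satisfies
\begin{equation}\label{short}
g(\Gamma)\Big(1+\frac{\mu\ell^2}{2\tau}\Big)\le e^{2\Lambda\tau}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{sum} and (A$_2$), $F(u,v)\le|F(v,u)|+\beta\|u-v\|^2\le\kappa|F(v,u)|$.

(ii) The values of $h$ telescope, so $\tau-F(u,v)=\sum_i\ip{\T x_i-\T x_0}{x_{i+1}-x_i}\le\beta\ell^2$.

(iii) Let $0<\delta\le\|x-\bar x\|\le R$ on $E$. Take an ascent $(u,v)$ in $E$, and write $f=F(u,v)$ and $d=\|u-v\|$. By \eqref{minty} and continuity, $F(u,w)=0$ for some $w=(1-t)v+t\bar x$ with $t\in(0,1)$. Convexity of $F(u,\cdot)$ gives $0\le f-t\mu\delta^2$. Hence
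\[
s:=\|v-w\|\le\frac{Rf}{\mu\delta^2}.
\]
By \eqref{sum} and (A$_2$), $\Delta(u,w)\ge\mu\|u-w\|^2\ge\mu(d^2-2ds)$. Moreover,
\[
\Delta(u,w)-\Delta(u,v)=\ip{\T w-\T u}{w-v}+\ip{\T w-\T v}{v-u}\le\beta s(2d+s).
\]
Therefore
\[
\Delta(u,v)\ge\mu d^2-2(\mu+\beta)ds-\beta s^2\ge\frac\mu2d^2-\Lambda f^2,\qquad
\Lambda:=\Big(\frac{2(\mu+\beta)^2}{\mu}+\beta\Big)\frac{R^2}{\mu^2\delta^4}.
\]
If $\Lambda f\le1/2$, it follows that
\[
\frac1{g(u,v)}\ge1+\frac{\mu d^2}{2f}-\Lambda f\ge\Big(1+\frac{\mu d^2}{2f}\Big)(1-\Lambda f)\ge\Big(1+\frac{\mu d^2}{2f}\Big)e^{-2\Lambda f}.
\]
Multiply over the ascents of $\Gamma$ and use $\sum_id_i^2/f_i\ge\ell^2/\tau$.
\end{proof}

\begin{theorem}\label{local}
Under Assumptions \ref{ass}, every $u_0\in\CC\setminus\{\bar x\}$ has a neighborhood in $\CC$ on which $\exp(cF(u_0,\cdot))$ is a multiplier, for a suitable $c>0$.
\end{theorem}
\begin{proof}
Take $\Lambda$ from Lemma \ref{key} for the points of $\CC$ within distance $\|u_0-\bar x\|/2$ of $u_0$. Let $U$ consist of the points of $\CC$ within a smaller distance $\rho$ of $u_0$, where $\rho$ is so small that
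\[
F\le\frac1{2\Lambda}\ \text{ on }U\times U,\qquad 6\Lambda\beta\rho^2\le\frac12,\qquad 3\Lambda\beta\rho\le\sqrt{\mu\Lambda}.
\]
Put $\varphi=\exp(3\Lambda F(u_0,\cdot))$. For an ascent $(u,v)$ in $U$, with $f$ and $d$ as above, we have $F(u_0,v)-F(u_0,u)\ge f-\beta\rho d$. By \eqref{short} and $\log(1+t)\ge\frac12\min\{1,t\}$,
\[
\log\frac{\varphi(v)}{g(u,v)\varphi(u)}\ge\Lambda f+\min\Big\{\frac12,\frac{\mu d^2}{4f}\Big\}-3\Lambda\beta\rho d.
\]
The right side is nonnegative, since $d\le2\rho$ and $\Lambda f+\mu d^2/(4f)\ge\sqrt{\mu\Lambda}\,d$. Now apply Lemma \ref{basic}(i).
\end{proof}

We next show that the cycle condition bounds the gains of all chains, closed or not.

\begin{lemma}\label{bounded}
Suppose that Assumptions \ref{ass} hold and that the cycle condition holds on a compact set $E\subset\CC\setminus\{\bar x\}$. Then the gains of the chains in $E$ are bounded.
\end{lemma}
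\begin{proof}
Take $\Lambda$ from Lemma \ref{key}. Choose $\eps>0$ with $6\Lambda\eps\le1$ and $72\beta\Lambda\eps\le\mu$.

\emph{Step 1. Every chain in $E$ with gain at least $3$ has vertices $x_i,x_j$ with $i<j$ and $F(x_i,x_j)\ge\eps$.}
Suppose not. Then every ascent of the chain has height less than $\eps$. Cut the chain into consecutive blocks with heights in $[2\eps,3\eps)$ and a remainder of height less than $2\eps$. By \eqref{short}, the remainder has gain at most $e^{4\Lambda\eps}<3$. So some block has gain greater than $1$. By \eqref{short} again, its length satisfies
\[
\ell^2\le\frac{6\eps}{\mu}\big(e^{6\Lambda\eps}-1\big)\le\frac{72\Lambda\eps^2}{\mu}\le\frac\eps\beta.
\]
Lemma \ref{key}(ii) gives $F(u,v)\ge\eps$ for the endpoints $u,v$ of this block, a contradiction.

\emph{Step 2. A chain of very large gain yields a cycle of gain greater than $1$.}
Since $F$ is uniformly continuous on $E\times E$, we can cover $E$ by finitely many sets $E_1,\dots,E_q$ such that $|F(u,v)-F(u',v)|\le\eps/2$ whenever $u,u'$ lie in the same set and $v\in E$. Choose $K\ge\eps$ with $|F|\le K$ on $E\times E$, and choose $\Theta>6\kappa^2K/\eps$.

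Suppose that a chain $(x_0,\dots,x_m)$ in $E$ has gain at least $3\kappa\Theta^q$. Let $W_i$ be the gain of $(x_0,\dots,x_i)$, so that $W_0=1$ and $W_{i+1}\le\kappa W_i$. For $s=0,\dots,q$, let $b_s$ be the first index with $W_{b_s}\ge3\kappa\Theta^s$, and let $a_s$ be the last earlier index with $W_{a_s}\le\Theta^s$. Then
\begin{equation}\label{levels}
W_i\le3\kappa^2\Theta^s\quad(i\le b_s),\qquad W_i>\Theta^s\quad(a_s<i\le b_s).
\end{equation}
Since $W_{a_s+1}\le\kappa\Theta^s$, the part of the chain from $a_s+1$ to $b_s$ has gain at least $3$. Step 1 gives indices $a_s<i_s<j_s\le b_s$ with $F(x_{i_s},x_{j_s})\ge\eps$.

For some $s<t$, the points $x_{i_s}$ and $x_{i_t}$ lie in the same covering set. Then $F(x_{i_t},x_{j_s})\ge\eps/2$, so $(x_{i_t},x_{j_s})$ is an ascent of gain at least $\eps/(2K)$. By \eqref{levels}, $i_t>b_s\ge j_s$. Thus $(x_{j_s},\dots,x_{i_t},x_{j_s})$ is a cycle of gain at least
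\[
\frac{W_{i_t}}{W_{j_s}}\cdot\frac{\eps}{2K}\ge\frac{\Theta}{3\kappa^2}\cdot\frac{\eps}{2K}>1.
\]
This contradicts the cycle condition.
\end{proof}

\begin{lemma}\label{cont}
Suppose that Assumptions \ref{ass} hold. Let $E\subset\CC\setminus\{\bar x\}$ be compact, let $\psi:E\to(0,\infty)$, and assume that $\varphi=\varphi_\psi$ is bounded. Then $\varphi$ is continuous at every point where $\psi$ is continuous.
\end{lemma}
\begin{proof}
Let $\psi$ be continuous at $v$. The value of a chain ending at $v$ changes continuously when its last vertex is moved. Hence $\varphi$ is lower semicontinuous at $v$. Put
\[
\varphi^+:=\lim_{r\downarrow0}\,\sup\{\varphi(x):x\in E,\ \|x-v\|\le r\}.
\]
It remains to show that $\varphi(v)\ge\varphi^+$.

Fix $\eta\in(0,1/4)$ with $\theta:=16\beta\eta/\mu\le1/2$. There are chains $\Gamma_k$ of value at least $e^{-\eta}\varphi^+$ that end at points $v_k\to v$. Let $0<\eps\le\eta/\Lambda$. Split $\Gamma_k$ at a vertex $u_k$ into a head and a tail, where the tail is the longest final part of height $\tau_k\le\eps$. Either part may be trivial. Let $\ell_k$ be the length of the tail and $V_k\le\varphi(u_k)$ the value of the head. By \eqref{short},
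\begin{equation}\label{tail}
V_k\ge e^{-3\eta}\varphi^+,\qquad \ell_k^2\le\frac{2\tau_k}{\mu}\Big(e^{3\eta}\frac{\varphi(u_k)}{\varphi^+}-1\Big).
\end{equation}
Since $\varphi$ is bounded, $\ell_k^2\le C\eps$ with $C$ independent of $k$ and $\eps$. We can therefore fix $\eps$ so small that $\varphi(u_k)\le e^\eta\varphi^+$ for all large $k$. Then \eqref{tail} and $e^{4\eta}-1\le8\eta$ give
\[
\beta\ell_k^2\le\theta\tau_k.
\]
Pass to a subsequence along which $\tau_k\to\tau$.

Suppose that $\tau>0$. Lemma \ref{key}(ii) gives $\liminf F(u_k,v)\ge\tau/2$, while $\limsup\Delta(u_k,v)\le\theta\tau$. So $(u_k,v)$ is an ascent for large $k$, and $\liminf g(u_k,v)\ge1/(1+2\theta)$. Appending this ascent to the head gives
\begin{equation}\label{usc}
\varphi(v)\ge\frac{e^{-3\eta}\varphi^+}{1+2\theta}.
\end{equation}

Suppose that $\tau=0$, so that $u_k\to v$. If the head is trivial for infinitely many $k$, then along these indices $V_k=\psi(u_k)\to\psi(v)\le\varphi(v)$, and \eqref{usc} holds. Otherwise the head ends, for large $k$, with an ascent $(p_k,u_k)$ such that $F(p_k,u_k)>\eps-\tau_k$. We may assume that $p_k\to p\in E$. Then $(p,v)$ is an ascent, so $g(p_k,v)/g(p_k,u_k)\to1$. Replacing the last vertex of the head by $v$ again gives \eqref{usc}.

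Letting $\eta\to0$ in \eqref{usc} completes the proof.
\end{proof}

\begin{theorem}\label{compact}
Suppose that Assumptions \ref{ass} hold, and let $E\subset\CC\setminus\{\bar x\}$ be compact. The following are equivalent:
\begin{enumerate}
\item[(i)] the cycle condition holds on $E$;
\item[(ii)] there is a multiplier on $E$;
\item[(iii)] there is a continuous multiplier on $E$.
\end{enumerate}
In that case there is a least multiplier with values in $[1,\infty)$, and it is continuous.
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Lemma \ref{basic}. Assume (i) and take $\psi\equiv1$. The function $\varphi_\psi$ is bounded by Lemma \ref{bounded} and continuous by Lemma \ref{cont}. Apply Lemma \ref{basic}(ii).
\end{proof}

For variational inequalities we can remove the restriction to compact sets and give the condition a dynamical meaning. A \emph{network} consists of weights $w_{ij}=w_{ji}\ge0$ and symmetric positive definite $n\times n$ matrices $Q_i$, for $1\le i,j\le m$. It couples $m$ copies of $\T$ into the operator
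\begin{equation}\label{net}
\mathbf T(x_1,\dots,x_m):=\Big(\T x_i+Q_i\sum_jw_{ij}(x_i-x_j)\Big)_{i=1}^m.
\end{equation}

\begin{theorem}\label{global}
Let $n\ge2$, let $\CC$ be a convex body in $\R^n$ or all of $\R^n$, and suppose that Assumptions \ref{ass} hold with $h=0$. The following are equivalent:
\begin{enumerate}
\item[(i)] the cycle condition holds on $\CC$;
\item[(ii)] $\varphi\T$ is monotone on $\CC\setminus\{\bar x\}$ for some continuous $\varphi:\CC\setminus\{\bar x\}\to(0,\infty)$;
\item[(iii)] there is a monotone $A:\CC\to\R^n$ whose variational inequality has the same solutions as that of $\T$ on every closed convex subset of $\CC$;
\item[(iv)] for every network, $(\bar x,\dots,\bar x)$ is the only solution of the variational inequality for $\mathbf T$ on $\CC^m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Translate so that $\bar x=0$. Then $\ip{\T x}{x}\ge\mu\|x\|^2$ on $\CC$. Write $S_r=\{x\in\CC:\|x\|=r\}$.

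\smallskip
(i)$\Rightarrow$(ii). If $(u,v)$ is an ascent, pseudomonotonicity gives $\ip{\T x}{v-u}>0$ for all $x\in[u,v]$. Also,
\[
g(u,v)=\frac{\ip{\T u}{v-u}}{\ip{\T v}{v-u}}.
\]
So any point of an edge can be inserted into a chain without changing the gain. We may thus treat chains as polygonal paths. A path that starts away from $0$ never meets $0$.

Say that $u$ \emph{reaches} $v$ if there is a nontrivial chain from $u$ to $v$. Suppose that every point of a compact set $K_1$ reaches every point of a compact set $K_2$. By continuity and compactness, the connecting chains can be chosen with gains bounded away from zero. By (i), the gains of \emph{all} chains from $K_2$ to $K_1$ are then bounded above. We refer to this as \emph{closing the chain}.

\emph{Step 1. If $E\subset\CC\setminus\{0\}$ is compact and $\delta>0$ is small, every point of $S_\delta$ reaches every point of $E$.}
Otherwise there are $0\ne w_k\to0$ in $\CC$ and $u_k\to u$ in $E$ such that $w_k$ does not reach $u_k$. For a contradiction it suffices to find a point $p$ that reaches $u$ and satisfies $F(w_k,p)>0$ for infinitely many $k$.

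If $\T0\ne0$, then $F(0,p)>0$ for all interior points $p$ of $\CC$. Since $F(u/2,u)>0$, an interior point close to $u/2$ works.

If $\T0=0$, we may assume that $\T w_k/\|w_k\|\to\nu$. Then $\ip{\nu}{w_k}>0$ for large $k$. Hence there is an interior point $p_0$ of $\CC$, not collinear with $u$, such that $\ip{\nu}{p_0}>0$. Put $\pi(s)=(1-s)p_0+su$ and $\gamma(s)=e^{c(s-1)}\pi(s)\in\CC$ for $0\le s\le1$. For large $c$,
\begin{equation}\label{spiral}
\ip{\T\gamma}{\gamma'}\ge\|\gamma\|^2\Big(c\mu-\beta\frac{\|\pi'\|}{\|\pi\|}\Big)>0.
\end{equation}
A fine polygon inscribed in $\gamma$ is a chain from $p=e^{-c}p_0$ to $u$. Finally, $F(w_k,p)/\|w_k\|\to\ip{\nu}{p}>0$.

\emph{Step 2. If $E\subset\CC\setminus\{0\}$ is compact, the chains in $\CC$ with both ends in $E$ have bounded gains.}
First consider only chains inside a fixed ball $\|x\|\le R$. Take $\delta<\operatorname{dist}(0,E)$ as in Step 1. A chain that misses $S_\delta$ lies in the compact set $\{x\in\CC:\delta\le\|x\|\le R\}$, where Lemma \ref{bounded} applies. A chain that meets $S_\delta$ can be split at its last point on $S_\delta$. The gain of the first part is bounded by closing the chain, and that of the second part by Lemma \ref{bounded}. This settles the case of a convex body.

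If $\CC=\R^n$, then $\T0=0$. For large $R$, every $v\in E$ reaches every $w\in S_R$. Indeed, \eqref{spiral} holds for $\gamma(s)=\|v\|e^{cs}\pi(s)$, where $c=\log(R/\|v\|)$ and $\pi$ is a shortest arc of the unit sphere from $v/\|v\|$ to $w/R$. Split a chain that meets $S_R$ at its first point on $S_R$. The gain of the second part is bounded by closing the chain. The first part is covered by the previous paragraph, applied to $E\cup S_R$.

\emph{Step 3. Construction of $\varphi$.}
Let $E_0=\emptyset$ and $E_k=\{x\in\CC:1/k\le\|x\|\le k\}$. Let $M_k\ge1$ be the bound of Step 2 for $E_k$. Choose a continuous $\psi:\CC\setminus\{0\}\to(0,1]$ with $\psi\le1/M_k$ on $E_k\setminus E_{k-1}$. Define $\varphi=\varphi_\psi$ on $\CC\setminus\{0\}$. A chain ending in $E_j$ has value at most $M_j$ if it starts in $E_j$, and at most $1$ otherwise. So $\varphi$ is a locally bounded multiplier.

For continuity at $v$, let $E=\{x\in\CC:\|x-v\|\le\|v\|/2\}$. Define $\tilde\psi=\varphi$ where $\|x-v\|=\|v\|/2$, and $\tilde\psi=\psi$ elsewhere on $E$. Splitting chains at their last entry into $E$ shows that $\varphi|_E$ is the function \eqref{env} generated on $E$ by $\tilde\psi$. Lemma \ref{cont} applies.

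\smallskip
(ii)$\Rightarrow$(iii). Put $A=\varphi\T$ away from $0$, and $A0=0$. This operator is monotone because $\ip{\T x}{x}\ge0$. On any closed convex subset, a point $x\ne0$ solves one of the two problems exactly when it solves the other. The point $0$ solves both whenever it is feasible.

\smallskip
(iii)$\Rightarrow$(i). Taking segments $[u,v]$ as subsets shows that $\ip{Au}{v-u}\ge0$ if and only if $\ip{\T u}{v-u}\ge0$. For interior $u$, this forces $Au=\varphi(u)\T u$ with $\varphi(u)>0$. So the cycle condition holds on the interior of $\CC$, and hence on $\CC$.

\smallskip
(i)$\Rightarrow$(iv). The point $(0,\dots,0)$ is a solution. Let $(x_1,\dots,x_m)$ be any solution, and put $d_i=\sum_jw_{ij}(x_j-x_i)$. Then $\ip{\T x_i-Q_id_i}{x_j-x_i}\ge0$ for all $i,j$. Let $\varphi$ be a multiplier on $\{x_1,\dots,x_m\}$, given by Lemma \ref{basic}(iii). By the symmetry of the weights,
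\[
\sum_i\varphi(x_i)\ip{Q_id_i}{d_i}\le\sum_{i,j}w_{ij}\varphi(x_i)F(x_i,x_j)\le0.
\]
So every $d_i$ vanishes, and every $x_i$ solves \eqref{MVI}.

\smallskip
(iv)$\Rightarrow$(i). Suppose that a cycle $(x_i)$, indexed modulo $m$, has gain $\theta^m$ with $\theta>1$. Necessarily $m\ge3$. There are positive weights $w_{i,i+1}=w_{i+1,i}$ with
\[
w_{i,i+1}F(x_i,x_{i+1})=\theta\,w_{i-1,i}|F(x_i,x_{i-1})|\qquad\text{for all }i,
\]
because the choice of $\theta$ makes this recursion periodic. Set all other weights to zero. With $d_i$ as above and $t_i=\T x_i$, we have $\ip{t_i}{d_i}>0$. The matrices
\[
Q_i=I-\frac{d_id_i^\top}{\|d_i\|^2}+\frac{t_it_i^\top}{\ip{t_i}{d_i}}
\]
are positive definite and satisfy $Q_id_i=t_i$. Thus $\mathbf T(x_1,\dots,x_m)=0$, contrary to (iv).
\end{proof}

\begin{remark}\label{dyn}
(a) If $\lambda$ is smaller than the reciprocal of a Lipschitz constant of the operator, the equilibria of \eqref{FBF} are exactly the solutions. So (iv) says that system \eqref{FBF} for \eqref{net} never has a spurious equilibrium.

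(b) Suppose that $h$ has a Lipschitz gradient. Convexity of $h$ and (A$_2$) show that $\T+\nabla h$ is strongly pseudomonotone with modulus $\mu$. Theorem \ref{global} then applies to $\T+\nabla h$.
\end{remark}

\subsection{Operators that are not strongly pseudomonotone}

In this subsection $h=0$. For a convex body $\CC\subset\R^n$, let $\mathcal P(\CC)$ be the set of continuous pseudomonotone maps $\CC\to\R^n$, with the uniform distance. Let $\mathcal M(\CC)\subset\mathcal P(\CC)$ consist of the maps that have a multiplier on $\CC$. No regularity is required of the multiplier.

\begin{theorem}\label{closure}
An operator $\T\in\mathcal P(\CC)$ lies in the closure of $\mathcal M(\CC)$ if and only if it satisfies the cycle condition. In that case $\T$ is a uniform limit of maps $\psi A$, where $\psi$ is smooth and positive, and $A$ is smooth and strongly monotone on $\R^n$.
\end{theorem}
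\begin{proof}
A cycle of gain greater than $1$ survives small uniform perturbations of $\T$. Together with Lemma \ref{basic}(i), this proves necessity.

Conversely, assume the cycle condition. We may take $0$ in the interior of $\CC$. Since $\T(\theta\,\cdot)\to\T$ uniformly as $\theta\uparrow1$, it suffices to approximate $\T$ on $K=\theta\CC$ for a fixed $\theta\in(0,1)$.

Let $E_k$ be increasing finite sets whose union is dense in $\CC$, and let $\varphi_k$ be a multiplier on $E_k$. Extend $\varphi_k\T|_{E_k}$ to a maximally monotone operator $\mathcal B_k$. For large $k$, $K\subset\operatorname{conv}E_k\subset\overline{\operatorname{dom}}\,\mathcal B_k$. By Lemma \ref{yosida}, there is a monotone Lipschitz map $A_k$ such that, for each $x\in K$, we have $A_kx\in\mathcal B_ky$ for some $y$ with $\|y-x\|\le1/k$.

Suppose that $x_k\to x$ in $K$ and $\T x\ne0$, and let $y_k\to x$ be the corresponding points. If $p\in\bigcup_jE_j$ and $\ip{\T p}{x-p}>0$, then for large $k$,
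\[
\ip{A_kx_k}{y_k-p}\ge\varphi_k(p)\ip{\T p}{y_k-p}>0.
\]
Since $x$ is an interior point and $\T$ is continuous, the directions of such vectors $x-p$ approximate every direction $w$ with $\ip{\T x}{w}>0$. Hence $A_kx_k\ne0$ eventually, and every limit point $\nu$ of $A_kx_k/\|A_kx_k\|$ satisfies $\ip{\nu}{w}\ge0$ for all these $w$. This forces $\nu=\T x/\|\T x\|$.

Given $\eps>0$, compactness now yields $k$ such that, on $K_\eps=\{x\in K:\|\T x\|\ge\eps\}$,
\[
A_k\ne0\qquad\text{and}\qquad\Big\|\frac{A_k}{\|A_k\|}-\frac{\T}{\|\T\|}\Big\|<\eps.
\]
Mollify $A_k$ and add a small multiple of the identity. This gives a smooth strongly monotone $A$ with the same two properties. Put $\psi=(\|\T\|+\eps)/(\|A\|+\eta)$. For small $\eta>0$ we have $\|\psi A-\T\|\le(2+\max_\CC\|\T\|)\eps$ on $K_\eps$, and $\|\psi A-\T\|\le3\eps$ on $K\setminus K_\eps$. Finally, approximate $\psi$ by a smooth positive function.
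\end{proof}

A pseudomonotone gradient has no cycles, since its potential increases along every ascent. Affine operators need not have a potential, but they too satisfy the cycle condition. The description of their symmetric part at the start of the proof is known \cite{CS}; the point is the construction of the multiplier.

\begin{theorem}\label{affine}
Let $\CC\subset\R^n$ be closed and convex with nonempty interior. If $\T x=Mx+q$ is pseudomonotone on $\CC$, then the cycle condition holds on $\CC$.
\end{theorem}
\begin{proof}
Let $U$ be the interior of $\CC$, let $S=(M+M^\top)/2$, and write $[u,v]=\ip{Su}{v}$. We may assume that $[v_0,v_0]<0$ for some $v_0$, since otherwise $\T$ is monotone. Pseudomonotonicity at the points $x$ and $x+tv$ gives
\begin{equation}\label{hyper}
x\in U,\quad\ip{\T x}{v}=0\quad\Longrightarrow\quad[v,v]\ge0.
\end{equation}
In particular, $\T\ne0$ on $U$. If $x\in U$, $Sk=0$ and $\ip{\T x}{k}\ne0$, then some $v_0+tk$ violates \eqref{hyper}. Hence $\T$ maps $U$, and therefore $\R^n$, into the range of $S$. So there is an affine map $w$ with $Sw(x)=\T x$. Also $[w(x),w(x)]\le0$ on $U$, since otherwise $v_0-\frac{[w,v_0]}{[w,w]}w$ violates \eqref{hyper}.

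Suppose first that $[w,w]$ vanishes identically on $U$. Using midpoints, we get $[w(x),w(y)]=0$ for $x,y\in U$. Thus $w(y)$ is a null vector of the nonnegative form $[\cdot,\cdot]$ on $(\T x)^\perp$. By the Cauchy--Schwarz inequality, $\T y$ is orthogonal to $(\T x)^\perp$. So $\T/\|\T\|$ is constant on $U$, and $1/\|\T\|$ is a multiplier there.

Otherwise the open set $\Omega=\{x\in U:[w(x),w(x)]<0\}$ is dense in $\CC$. For $x\in\Omega$, \eqref{hyper} shows that $[w(x),w(y)]$ does not vanish for any $y\in U$, so it is negative. Hence $\Omega$ is convex. It suffices to find a multiplier on each bounded open convex set $\Omega'\subset\Omega$.

Fix $a=w(x_0)$ with $x_0\in\Omega$. By \eqref{hyper}, the form is nonnegative on $\{v:[a,v]=0\}$. Applying this to $v-\frac{[a,v]}{[a,a]}a$ gives
\begin{equation}\label{rcs}
[a,v]^2\ge[a,a][v,v]\qquad\forall v\in\R^n.
\end{equation}
Let $\Phi_s$ be the flow of $\dot x=w(x)$ on $\R^n$, and let $L_s$ be its linear part. Since $Sw'=M$,
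\[
[L_sv,L_sv]=e^{2s}[v,v],\qquad w(\Phi_sx)=L_sw(x).
\]
For $x\in\Omega$, the derivative of $s\mapsto[a,\Phi_sx]$ is $[a,L_sw(x)]$. It is negative at $s=0$, and by \eqref{rcs} its square is at least $e^{2s}[a,a][w(x),w(x)]>0$. So $[a,\Phi_sx]$ decreases to $-\infty$. Choose $c<\inf_{x\in\Omega'}[a,x]$. The equation $[a,\Phi_{\sigma(x)}x]=c$ then defines a smooth function $\sigma$ on $\Omega'$.

Differentiate this equation in a direction $v$, and put $\alpha=\ip{\nabla\sigma(x)}{v}$ and $w=w(x)$. We obtain $[a,L_{\sigma(x)}(v+\alpha w)]=0$. Hence $[v+\alpha w,v+\alpha w]\ge0$, and
\[
e^{-2\sigma}\ip{(e^{2\sigma}\T)'v}{v}=[v,v]+2\alpha[w,v]\ge-\alpha^2[w,w]\ge0.
\]
Thus $e^{2\sigma}\T$ is monotone on $\Omega'$.
\end{proof}

\subsection{Operators without multipliers}

Write $\HH=\R^2\times\mathcal Z$ and $x=(\xi,z)$, where $\mathcal Z$ may be $\{0\}$. Let $J\xi=(-\xi_2,\xi_1)$. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,36]$ and $\chi=1$ on $[49,\infty)$. Put $B=1+7^4$ and
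\[
b(x):=\big(1-\chi(\|x\|^2)\big)\big(1+(\xi_1^2-\xi_2^2)^2\big)+\chi(\|x\|^2)B.
\]
Then $1\le b\le B$ and $\ip{\nabla_\xi b}{\xi}\ge0$ everywhere, and $b=B$ for $\|x\|\ge7$. Let $L=\sup\|\nabla b\|$ and $D=25L^2+1$. In $\R^2\times\{0\}$, consider the nonconvex quadrilateral with vertices
\[
p_1=(4,-4),\qquad p_2=(3,0),\qquad p_3=(4,4),\qquad p_4=(-1,0).
\]

\begin{lemma}\label{gadget}
Let $z_0\in\mathcal Z$, $D'\ge D$ and $\|z_0\|+7D'\le K$. Let $N\ge21+4L(7B+K+2)$, and define
\[
G(\xi,z):=\big(NJ\xi+b(\xi,z)\xi,\ z_0+D'z\big).
\]
\begin{enumerate}
\item[(i)] If $\|w\|=1$, and either $\|x\|\ge7$ or $|\ip{Gx}{w}|\le2$, then $\ip{G'(x)w}{w}\ge1/4$.
\item[(ii)] For $\T=G$ and $h=0$, the sequence $(p_1,p_2,p_3,p_4,p_1)$ is a cycle of gain greater than $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $w=(w_1,w_2)\in\R^2\times\mathcal Z$,
\[
\ip{G'(x)w}{w}=b\|w_1\|^2+\ip{\nabla_\xi b}{w_1}\ip{\xi}{w_1}+\ip{\nabla_zb}{w_2}\ip{\xi}{w_1}+D'\|w_2\|^2.
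\]
This is at least $1$ if $\|x\|\ge7$. Otherwise $N|\ip{J\xi}{w_1}|\le2+7B+K$, so $L|\ip{J\xi}{w_1}|\le1/4$. In the plane,
\[
\ip{p}{w_1}\ip{\xi}{w_1}=\ip{p}{\xi}\|w_1\|^2-\ip{Jp}{w_1}\ip{J\xi}{w_1}.
\]
Taking $p=\nabla_\xi b$, we obtain
\[
\ip{G'(x)w}{w}\ge\|w_1\|^2-\tfrac14-7L\|w_1\|\|w_2\|+D\|w_2\|^2\ge\tfrac12-\tfrac14.
\]

(ii) The values of $b$ at the four points are $1,82,1,2$. Direct substitution gives
\[
\begin{array}{c|cccc}
(u,v)&(p_1,p_2)&(p_2,p_3)&(p_3,p_4)&(p_4,p_1)\\ \hline
F(u,v)&12N-20&12N+246&4N-36&4N-10\\
-F(v,u)&12N-246&12N+20&4N+10&4N+36
\end{array}
\]
All entries are positive for $N\ge21$, and half the logarithm of the gain is
\begin{equation}\label{four}
\artanh\frac{41}{2N}-\artanh\frac5{3N}-\artanh\frac9N-\artanh\frac5{2N}.
\end{equation}
This is positive, because $\artanh$ is increasing and superadditive on $[0,1)$ and $\frac53+9+\frac52<\frac{41}2$.
\end{proof}

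\begin{theorem}\label{counter}
Let $\dim\HH\ge2$, let $\CC$ have nonempty interior, and let $h$ be any Lipschitz convex function on $\CC$. There is a smooth Lipschitz operator $\T:\HH\to\HH$ satisfying Assumptions \ref{ass} such that
\begin{enumerate}
\item[(i)] every point of $\CC$ has a neighborhood in $\CC$ on which there is a multiplier;
\item[(ii)] on a certain set of four points there is no multiplier, and no selection of $\T+\partial h$ on this set becomes monotone after multiplication by positive numbers.
\end{enumerate}
\end{theorem}
\begin{proof}
After a translation and a dilation, $\CC$ contains the ball $\|x\|\le7$. Take $G$ from Lemma \ref{gadget} with $z_0=0$ and $D'=D$. It is smooth and Lipschitz on $\HH$. Choose $u^*\in\partial h(0)$, put $h_0=h-\ip{u^*}{\cdot}$, and let $\T=tG-u^*$, where $t>0$ is at least the Lipschitz constant of $h_0$. Then
\[
F(u,v)=t\ip{Gu}{v-u}+h_0(v)-h_0(u),
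\]
and $0$ solves \eqref{MVI}.

To prove (A$_2$), let $u,v\in\CC$ satisfy $F(u,v)\ge0$, with $v=u+dw$, $d>0$ and $\|w\|=1$. For $s\ge0$, put
\[
f(s)=\ip{G(u+sw)}{w}+\frac{h_0(v)-h_0(u)}{td}.
\]
The last term lies in $[-1,1]$, and we have $f(0)\ge0$ and $-F(v,u)=td\,f(d)$. Lemmas \ref{gadget}(i) and \ref{first}(i) give $f(s)\ge\min\{s/4,1\}$. Also $f'\ge1/4$ while $u+sw$ is outside the ball $\|x\|\le7$. Let $K_0$ bound $\|G\|$ on this ball. If the ray meets the ball, it first does so at some $s\le4(K_0+1)$, and it has left the ball by $s_0:=4K_0+18$. In every case, $f(s)\ge(s-s_0)/4$ for $s\ge s_0$. The two lower bounds give $f(d)\ge d/(2s_0)$. So (A$_2$) holds with $\mu=t/(2s_0)$.

Since $\ip{G'(0)w}{w}\ge\|w\|^2$, the operator $\T$ is monotone near $0$. Theorem \ref{local} gives (i) at all other points.

As $t\to\infty$, $F(p_i,p_j)/t\to\ip{Gp_i}{p_j-p_i}$. The quantities $\ip{\T p_i+p_i^*}{p_j-p_i}/t$ have the same limits, uniformly over the bounded sets of subgradients $p_i^*\in\partial h(p_i)$. So for large $t$, Lemma \ref{gadget}(ii) shows that the necessary inequality \eqref{cyc} fails in both cases. This proves (ii).
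\end{proof}

The same construction can be inserted into any strongly monotone operator by a small perturbation.

\begin{theorem}\label{nowhere}
Let $\CC$ be a convex body in $\R^n$ with $n\ge3$. Then $\mathcal M(\CC)$ is nowhere dense in $\mathcal P(\CC)$. More precisely, every operator in the closure of $\mathcal M(\CC)$ is a uniform limit of smooth strongly pseudomonotone operators that violate \eqref{cyc} on a cycle of four points.
\end{theorem}
\begin{proof}
By Theorem \ref{closure}, it suffices to approximate $\psi A$, where $\psi>0$ is smooth and $A$ is smooth and strongly monotone. Multiplication by $\psi$ preserves both \eqref{P} and the gains of cycles. In view of Lemma \ref{first}(ii), we need only approximate $A$ by smooth maps that satisfy \eqref{P} and violate \eqref{cyc} on four points.

Choose orthonormal coordinates $(\xi,z)\in\R^2\times\R^{n-2}$, centered at an interior point of $\CC$, such that $A0=(0,\zeta)$. This is where $n\ge3$ is used. Given $\eta>0$, put $K=D(\|\zeta\|+1)/\eta+7D$ and take $N$ as in Lemma \ref{gadget}. Let $M(\xi,z)=(NJ\xi+B\xi,z)$, which is a strongly monotone linear map.

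We first make the operator affine near $0$. Set
\[
A_1x=Ax+\vartheta(x)\,(A0+Mx-Ax),
\]
where $\vartheta$ is a smooth cutoff with values in $[0,1]$ that equals $1$ near $0$. Taking $\vartheta$ to be a slowly varying function of $\log\|x\|$, we can make both its support and $\sup\|x\|\|\nabla\vartheta(x)\|$ arbitrarily small. Since $A0+Mx-Ax=O(\|x\|)$, the derivative $A_1'$ is then arbitrarily close to $(1-\vartheta)A'+\vartheta M$. We fix $\vartheta$ so that $A_1$ is strongly monotone and $\|A_1-A\|\le\eta$.

Let $\omega:\R^{n-2}\to\R^{n-2}$ be a smooth radial monotone map with $\omega(z)=z$ for $\|z\|\le7$ and $\|\omega\|\le8$. For $s>0$, put $\sigma=Ds^2/\eta$ and
\[
A_2(\xi,z)=A_1(\xi,z)+\Big(\big(b(\xi/s,z/\sigma)-B\big)\xi,\ \eta\,\omega(z/\sigma)\Big).
\]
Let $P(\xi,z)=(s\xi,\sigma z)$, and let $U$ be the image under $P$ of the ball $\|x\|\le7$. Take $s$ so small that $7Bs\le\eta$, $7\sigma\le1$, and $U$ lies in the interior of $\CC\cap\{\vartheta=1\}$. Then $\|A_2-A\|\le10\eta$.

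Outside $U$, the map $A_2$ agrees with the sum of $A_1$ and a monotone map, so \eqref{P} holds there. For $\|(\xi,z)\|\le7$,
\[
s^{-2}PA_2\big(P(\xi,z)\big)=\Big(NJ\xi+b(\xi,z)\xi,\ \frac D\eta\zeta+\Big(D+\frac{D\sigma}{\eta}\Big)z\Big).
\]
The right side is an operator of the form in Lemma \ref{gadget}, with the constant $K$ chosen above. The substitution $A_2\mapsto s^{-2}PA_2P$ preserves \eqref{P} and all gains. Hence $A_2$ satisfies \eqref{P} on $U$, and the cycle through $Pp_1,\dots,Pp_4$ has gain greater than $1$.
\end{proof}

\begin{remark}
Neither the number of points nor the dimension in Theorem \ref{nowhere} can be lowered. Let $\T\in\mathcal P(\CC)$.

(a) Every cycle with three vertices satisfies \eqref{cyc}. Indeed, the variational inequality on their convex hull has a solution $y=\sum_jt_jx_j$, with $t_j\ge0$ and $\sum_jt_j=1$, by Brouwer's theorem. Pseudomonotonicity gives $F(x_i,y)\le0$, that is,
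\[
t_{i+1}F(x_i,x_{i+1})\le t_{i-1}|F(x_i,x_{i-1})|\qquad(i\bmod3).
\]
If one $t_j$ vanished, all of them would. So they are positive, and multiplying the three inequalities gives \eqref{cyc}.

(b) If $n=2$ and $\T$ has no zero, there are no cycles; compare Rose's theorem for two commodities \cite{Rose}. A cycle in general position would contain a simple closed polygon along which $\T$ makes an acute angle with the direction of travel. The winding number of $\T$ along it would be $\pm1$, which forces a zero. So in the plane the closure of $\mathcal M(\CC)$ contains a nonempty open subset of $\mathcal P(\CC)$.
\end{remark}

Finally, the cycle condition cannot be reduced to cycles with boundedly many vertices, even when $\beta$ and $\mu$ are fixed.

\begin{theorem}\label{long}
For every $m$ there is a $102$-Lipschitz operator on $\R^2$, strongly pseudomonotone with modulus $1/2$, that has a multiplier on every set of at most $m$ points but violates the cycle condition.
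\end{theorem}
\begin{proof}
Let $k\ge64$ be an integer and $\eps=4/k$. With $\theta$ the polar angle of $x$, put
\[
\T x=96Jx+a(x)x,\qquad a(x)=1+\eps\sin k\theta,\qquad a(0)=1.
\]
Since $\|x\|\|\nabla a(x)\|\le4$, the operator is Lipschitz with constant $\beta=102$.

Let $u\ne v$, $d=\|u-v\|$ and $r=\min\{\|u\|,\|v\|\}$. Then
\begin{equation}\label{osc}
\Delta(u,v)\ge(1-\eps)d^2-|a(u)-a(v)|\,rd.
\end{equation}
Call the pair \emph{exceptional} if $\Delta(u,v)<d^2/2$. For such a pair, $|a(u)-a(v)|\,r>d/4$. If $\alpha$ is the angle between $u$ and $v$, then $|a(u)-a(v)|\le\min\{2\eps,4\alpha\}$. Hence
\[
d<8\eps r\le r/2,\qquad\alpha r>d/16.
\]
In particular $\alpha$ is acute, and $96|\ip{Ju}{v}|\ge48r^2\alpha>3rd$. Each of $F(u,v)$ and $-F(v,u)$ differs from $96\ip{Ju}{v}$ by at most $2rd$. So these two numbers have the same sign, and both exceed $rd\ge2d^2$ in absolute value. For the other pairs, \eqref{sum} gives $-F(v,u)\ge F(u,v)+d^2/2$. This proves strong pseudomonotonicity with modulus $1/2$.

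By \eqref{osc}, an exceptional ascent has gain $1-\Delta(u,v)/|F(v,u)|\le1+2\eps$. All other ascents have gain at most $1$. Consider a cycle with at most $m$ edges, and let $(u,v)$ be its longest edge, of length $d$. Lemma \ref{key}(ii) gives $F(u,v)\le\tau\le\beta m^2d^2$. An exceptional ascent has $F(u,v)>rd>d^2/(8\eps)$, so for large $k$ this edge is not exceptional. The gain of the cycle is then at most
\[
(1+2\eps)^m\Big(1+\frac1{2\beta m^2}\Big)^{-1},
\]
which is less than $1$ for large $k$. Every cycle in a set of at most $m$ points splits into cycles with at most $m$ edges. By Lemma \ref{basic}(iii), such a set has a multiplier.

Now consider the closed curve $\gamma(\theta)=e^{y(\theta)}(\cos\theta,\sin\theta)$, where $y=-(2/k)\sin k\theta$. With primes denoting derivatives in $\theta$,
\[
\ip{\T\gamma}{\gamma'}=\|\gamma\|^2(96+ay')>0,\qquad
\ip{(\T\gamma)'}{\gamma'}=\|\gamma\|^2\big(a(1+y'^2)+a'y'\big).
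\]
Fine inscribed polygons $\Gamma$ are therefore cycles. As their mesh tends to zero, $-\log g(\Gamma)=\sum\log(1+\Delta/F)$ converges to
\[
I_k=\int_0^{2\pi}\frac{a(1+y'^2)+a'y'}{96+ay'}\,d\theta.
\]
Substituting $t=k\theta$ and using periodicity, we find
\[
\lim_{k\to\infty}I_k=\int_0^{2\pi}\frac{1-4\cos^2t}{96-2\cos t}\,dt\le-\frac{2\pi}{96}+\frac{12\pi}{96\cdot94}<0.
\]
So for large $k$ there are cycles of gain greater than $1$.
\end{proof}

\section{Numerical Examples}\label{examples}

The computations in this section can be checked by hand.

\begin{example}\label{ex1}
In \cite[Example 4.1]{NIO}, $\CC=[3,5]$, $\T u=4-u$ and $h(u)=u^2$. Here $F(u,v)=(v-u)(4+v)$, and $\varphi(u)=4+u$ gives equality in \eqref{mult}. In \cite[Example 4.2]{NIO}, $\T x=(e^{-\|x\|^2}+0.2)Mx$ with $M$ positive definite, so $\varphi(x)=(e^{-\|x\|^2}+0.2)^{-1}$ is a multiplier. The logistic regression problem of \cite[Example 4.3]{NIO} is already monotone.
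\end{example}

\begin{example}\label{ex2}
Let $\CC=\{x\in\R^2:\|x\|\le6\}$, $h=0$, $N=2592$, and
\[
\T x=NJx+b(x)x,\qquad b(x)=1+(x_1^2-x_2^2)^2.
\]
For $x\ne0$, the vector $w=Nx-bJx$ spans $(\T x)^\perp$, and
\[
\ip{\T'(x)w}{w}=\|x\|^2\big(b(N^2+b^2)+N^2\ip{\nabla b}{x}-Nb\ip{\nabla b}{Jx}\big).
\]
This is positive, since $\ip{\nabla b}{x}\ge0$ and $|\ip{\nabla b}{Jx}|\le2\|x\|^4\le N$. Also $\T'(0)=NJ+I$. By Lemma \ref{first}, this polynomial operator is strongly pseudomonotone on $\CC$, with solution $\bar x=0$.

The table in Lemma \ref{gadget} applies to it. By \eqref{four}, the cycle through $p_1,p_2,p_3,p_4$ has gain greater than $1$, namely about $1.0057$. So no monotone operator has the same solutions as $\T$ on all closed convex subsets of $\CC$.

Extend $\T$ to $\R^2$ by composing it with the projection onto $\CC$. For small $\lambda$, system \eqref{FBF} is globally exponentially stable by \cite{NIO}. Nevertheless, the proof of Theorem \ref{global} gives a ring network of four copies for which $(p_1,p_2,p_3,p_4)$ is an equilibrium of \eqref{FBF}.
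\end{example}

\section{Conclusion}\label{conclusion}

Away from its solution, a Lipschitz $h$-strongly pseudomonotone problem is locally a rescaled monotone problem. Cycles of gain greater than one are the only obstruction to a continuous rescaling on compact sets avoiding the solution, and to a global one for variational inequalities on a convex body or on $\R^n$. For variational inequalities, the obstruction is absent for gradients and affine operators. In dimension at least three it is present on an open dense set of continuous pseudomonotone operators. Pseudomonotone convergence theorems therefore cover problems that no rescaling makes monotone, although the customary test problems are not among them.

Two questions remain open. We do not know when the multiplier can be chosen locally Lipschitz, which would be needed to run \eqref{FBF} on the rescaled operator. For nonsmooth $h$, and in infinite dimensions, our criterion is proved only on compact sets avoiding the solution, and a multiplier on all of $\CC\setminus\{\bar x\}$ may require further conditions.

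\begin{thebibliography}{99}
\bibitem{Afr} S. N. Afriat, The construction of utility functions from expenditure data, \emph{Internat. Econom. Rev.} 8 (1967), 67--77.
\bibitem{ASW} S. Artstein-Avidan, S. Sadovsky and K. Wyczesany, A Rockafellar-type theorem for non-traditional costs, \emph{Adv. Math.} 395 (2022), 108157.
\bibitem{ADSZ} M. Avriel, W. E. Diewert, S. Schaible and I. Zang, \emph{Generalized Concavity}, Plenum Press, New York, 1988.
\bibitem{BB} S. Banert and R. I. Bo\c{t}, A forward-backward-forward differential equation and its asymptotic properties, \emph{J. Convex Anal.} 25 (2018); arXiv:1503.07728.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BHS} M. Bianchi, N. Hadjisavvas and S. Schaible, On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone, \emph{J. Convex Anal.} 10 (2003), 149--168.
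\bibitem{BCV} R. I. Bo\c{t}, E. R. Csetnek and P. T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, \emph{European J. Oper. Res.} 287 (2020), 49--60.
\bibitem{CF} J.-P. Crouzeix and J. A. Ferland, Criteria for differentiable generalized monotone maps, \emph{Math. Program.} 75 (1996), 399--406.
\bibitem{CS} J.-P. Crouzeix and S. Schaible, Generalized monotone affine maps, \emph{SIAM J. Matrix Anal. Appl.} 17 (1996), 992--997.
\bibitem{Deb} G. Debreu, Least concave utility functions, \emph{J. Math. Econom.} 3 (1976), 121--129.
\bibitem{dF} B. de Finetti, Sulle stratificazioni convesse, \emph{Ann. Mat. Pura Appl.} 30 (1949), 173--183.
\bibitem{Fen} W. Fenchel, \emph{Convex Cones, Sets and Functions}, lecture notes, Princeton University, 1953.
\bibitem{Had} N. Hadjisavvas, Continuity and maximality properties of pseudomonotone operators, \emph{J. Convex Anal.} 10 (2003).
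\bibitem{John} R. John, The concave nontransitive consumer, \emph{J. Global Optim.} 20 (2001), 297--308.
\bibitem{Kan74} Y. Kannai, Approximation of convex preferences, \emph{J. Math. Econom.} 1 (1974), 101--106.
\bibitem{Kan77} Y. Kannai, Concavifiability and constructions of concave utility functions, \emph{J. Math. Econom.} 4 (1977), 1--56.
\bibitem{Kar} S. Karamardian, Complementarity problems over cones with monotone and pseudomonotone maps, \emph{J. Optim. Theory Appl.} 18 (1976), 445--454.
\bibitem{MC} A. Mas-Colell, Continuous and smooth consumers: approximation theorems, \emph{J. Econom. Theory} 8 (1974), 305--336.
\bibitem{NIO} C. E. Nwakpa, C. Izuchukwu and C. C. Okeke, Forward-backward-forward dynamical system for solving mixed variational inequality problems, arXiv:2511.18638, 2025.
\bibitem{Roc} R. T. Rockafellar, Characterization of the subdifferentials of convex functions, \emph{Pacific J. Math.} 17 (1966), 497--510.
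\bibitem{Rose} H. Rose, Consistency of preference: the two-commodity case, \emph{Rev. Econom. Stud.} 25 (1958), 124--125.
\bibitem{ZL} Y. Zhang and H. Liu, Asymptotic properties of a forward-backward-forward differential equation and its discrete version for solving quasimonotone variational inequalities, arXiv:2508.18866, 2025.
\end{thebibliography}

\end{document}
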